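# Size-Independent Timescale Separation for Linearized Droop-Controlled Power Grids via Parameter Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much timescale separation is needed before the slow angle model of a droop-controlled grid can be trusted. We study linearized grids with dynamic lossy lines, bounded local data and a uniformly stable voltage subsystem, where the lines are faster than the filters by a sufficiently large fixed factor. We prove that the worst-case decay rates of the full and slow models, over a small box of real parameter tolerances, differ by an amount that vanishes with the filter time constant, uniformly in the number of inverters. In particular, a slow margin $\sigma$ that survives a tolerance $\rho$ guarantees stability for small filter time constants up to $\rho^{1-c\sigma}-\rho$. Radial feeders with one voltage-droop unit show that, for $\sigma<1/2$ and $\rho\to0$, this limit cannot be raised to $\rho^{1-2\sigma}$. A second family of feeders meets our condition with fixed $\sigma$ and $\rho$. On that family, the bound of Baros, Hadjicostis and O'Sullivan is exponentially small for every choice of its quadratic Lyapunov functions.

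## I. Introduction

A grid of droop-controlled inverters evolves on three timescales, set by the voltage angles, the power filters and the line currents. It is convenient to choose gains from the angle dynamics alone, but the neglected dynamics can destabilize the grid [2]. One therefore needs to know how fast the filters and lines must be, and whether the requirement tightens as inverters are added.

Baros, Hadjicostis and O'Sullivan [1] approached this question with the composite Lyapunov method of [3]. In their ten-inverter example, the certified filter time constant is $1.78\cdot10^{-7}$ s, although the grid is stable at $0.0318$ s. They left the search for better Lyapunov functions to future work. Related singular perturbation results appear in [4], [5]. Other work treats the network directly. It gives sufficient decentralized certificates [7], [8], or exact criteria for networks with a uniform $R/X$ ratio [6] or without losses [9].

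Dependence on size is a real concern. Consensus networks can lose stability as they grow [10], and the eigenvalues of large non-normal matrices can be extremely sensitive [11]. The usual remedy is to require stability under all small complex matrix perturbations [11]. As Theorem 4 shows, this can be exponentially more demanding than stability under tolerances on the physical data. We know of no earlier result that transfers the latter property from the slow model to the full model uniformly in the size of the grid.

***Contributions.*** For the model of [1], with bounded local data and a uniformly stable voltage subsystem, we prove the following.

1. When the lines are sufficiently faster than the filters, the slow model predicts the worst-case decay rate over a tolerance box with a size-independent error (Theorem 1). We need no flat operating point, small angles or uniform $R/X$ ratio.
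2. With static lines, the tolerance can be dropped for most values of a common factor on the gains (Theorem 2).
3. The error bound is optimal up to a constant whenever the filter time constant exceeds a fixed multiple of the tolerance. For a fixed small margin $\sigma$ and tolerance $\rho\to0$, the best general stability threshold is $\rho^{1-\Theta(\sigma)}$ (Corollary 1 and Theorem 3).
4. No choice of Lyapunov matrices makes the bound of [1] size-independent on this class (Theorem 4).

The main step is an exact identity. At each complex frequency in a bounded range, the full grid behaves like the slow model of a nearby grid with complex data. We then pass from complex to real data with classical potential theory, namely Vesentini's theorem [12] and the Joukowski curves used for extremal functions of convex sets [14]. Subharmonic methods were used in control in [13].

Section II recalls the model and Section III states the problem. Section IV contains the results, Section V evaluates an example, and Section VI concludes. The proofs are in the Appendix.

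## II. Review of the Power Grid Model

### A. Full, Reduced-order and Slow Models

There are $N$ inverter buses with voltages $U_i=V_ie^{j\delta_i}$, and a feeder bus $0$ with fixed voltage. Line $e=(i,k)$ has impedance $R_e+jX_e$ and current $I_{ik}=-I_{ki}$. The constant-impedance load at bus $i$ draws the complex power $V_i^2S_i$. The *full model* of [1] is

$$
\begin{aligned}
\dot\delta_i&=\omega_i-\omega_b,\\
\varepsilon_1\dot\omega_i&=-\omega_i+\omega_{d,i}-k_{p,i}(P_i-P_{d,i}),\\
\varepsilon_1\dot V_i&=-V_i+V_{d,i}-k_{q,i}(Q_i-Q_{d,i}),\\
\varepsilon_2X_e\dot I_{ik}&=-(R_e+jX_e)I_{ik}+U_i-U_k,
\end{aligned}\tag{1}
$$

where $P_i+jQ_i=V_i^2S_i+U_i\sum_k\bar I_{ik}$. Here $\varepsilon_1$ is the filter time constant and $\varepsilon_2=1/\omega_b$, since inductance equals reactance in per unit. The parameter called $\varepsilon_2$ in [1] is ours times the geometric mean of the $X_e$. We treat $\varepsilon=(\varepsilon_1,\varepsilon_2)$ as free.

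All models are linearized at an equilibrium. Setting $\varepsilon_2=0$ gives the *reduced-order model*, and setting $\varepsilon=0$ gives the *slow model*. Let $P_\delta,P_V,Q_\delta,Q_V$ be the power Jacobians with static lines, and let $K_P,K_Q$ be the diagonal gain matrices. The fast voltage matrix and the slow matrix of [1] are

$$
E=-I-K_QQ_V,\qquad A^{(s)}=-K_P\big(P_\delta+P_VE^{-1}K_QQ_\delta\big).\tag{2}
$$

### B. Grid Data

The *data vector* $\pi\in\mathbb R^d$ lists:

- the gains $k_{p,i}$ and the nonzero gains $k_{q,i}$;
- the line parameters $R_e$ and $X_e$;
- the real and imaginary parts of the loads $S_i$;
- the equilibrium angles $\delta_1,\dots,\delta_N$.

The graph, the equilibrium amplitudes and the set of buses with $k_{q,i}=0$ are held fixed. Suitable set-points make any such operating point an equilibrium, and they do not enter the linearization.

### C. Characteristic Equation

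Consider a mode $e^{st}$, at first with $s$ real. Put $x_i=\Delta\delta_i$, $v_i=\Delta V_i/V_i$, $u_i=v_i+jx_i$ and $u_0=0$. Also put

$$
\mu=\varepsilon_1s,\qquad r=\varepsilon_2s,\qquad w_e(r)=(R_e+rX_e-jX_e)^{-1}.
$$

The power leaving bus $i$ through line $e=(i,k)$ varies by

$$
w_e(0)(V_i^2-U_i\bar U_k)u_i+w_e(r)(V_i^2\bar u_i-U_i\bar U_k\bar u_k).
$$

We have $w_e(0)-w_e(r)=rX_ew_e(0)w_e(r)$. Hence the two droop equations at bus $i$ are the real and imaginary parts of

$$
F_i:=sM_ix_i+B_iv_i-\sum_{e=(i,k)}w_e(r)U_i\bar U_k(u_i+\bar u_k)=0,\tag{3}
$$

where

$$
\begin{aligned}
D_i&=\varepsilon_2\sum_{e=(i,k)}X_ew_e(0)w_e(r)(V_i^2-U_i\bar U_k),\\
M_i&=\frac{1+\mu}{k_{p,i}}+jD_i,\\
B_i&=\frac{j(1+\mu)V_i}{k_{q,i}}+sD_i+2V_i^2\Big(S_i+\sum_{e=(i,k)}w_e(r)\Big).
\end{aligned}
$$

If $k_{q,i}=0$, then $v_i=0$, and we omit $B_iv_i$ and keep only the real part of (3).

Let $T_\varepsilon(s,\pi)$ be the real square matrix of these equations. Its entries are analytic in $(s,\pi)$. We continue them, and the state matrices, to complex $s$ and complex data $z\in\mathbb C^d$. A formula containing the phasor unit $j$ always stands for a pair of real formulas. The imaginary unit of the continuation is written $\mathrm i$.

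## III. Problem Formulation

Let $\lambda_\varepsilon(z)$ be the largest real part of an eigenvalue of the model with time constants $\varepsilon$ and data $z$. Thus $\lambda_0$ refers to $A^{(s)}$. For a tolerance $\rho>0$, define

$$
\mathcal B_\rho=\{z\in\mathbb R^d:\|z-\pi\|_\infty\le\rho\},\qquad
\bar\lambda_\varepsilon(\rho)=\max_{z\in\mathcal B_\rho}\lambda_\varepsilon(z).
$$

**Problem 1.** Bound the error made in replacing $\lambda_\varepsilon$ by $\lambda_0$ over $\mathcal B_\rho$, independently of $N$. Given only that $\bar\lambda_0(\rho)\le-\sigma$, determine how small the time constants must be for stability, and whether the bound of [1] can certify them.

## IV. Main Results

### A. Location of the Eigenvalues

**Assumption 1.** For some $K\ge2$, the nominal grid $\pi$ has the following properties.

1. Every inverter meets at most $K$ lines, and $|S_i|\le K$.
2. All $V_i$, $R_e$, $X_e$, $k_{p,i}$ and all nonzero $k_{q,i}$ lie in $[1/K,K]$.
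3. $\|e^{Et}\|\le Ke^{-t/K}$ for $t\ge0$, in the induced $2$-norm or the induced $\infty$-norm.

The third property holds if $E$ has negative diagonal and is row diagonally dominant with margin $1/K$. This is a quantitative form of the condition in [1, Lemma 3]. Below, $c$ and $C$, with or without subscripts, are positive constants that depend only on $K$.

**Lemma 1.** Under Assumption 1, there are $\rho_0,c_0,C_0>0$, depending only on $K$, with the following property. Let $z\in\mathbb C^d$, $\|z-\pi\|_\infty\le2\rho_0$ and $0\le\varepsilon_2\le c_0\varepsilon_1$. A number $s$ with $\operatorname{Re}(\varepsilon_1s)\ge-c_0$ is an eigenvalue if and only if $\det T_\varepsilon(s,z)=0$, and then $|s|\le C_0$. If also $2C_0\varepsilon_1\le c_0$, then $|\lambda_\varepsilon(z)|\le C_0$.

### B. Trading the Fast Dynamics for a Change of Data

**Lemma 2.** Under Assumption 1, and after reducing $\rho_0$, let $\varepsilon_1\le c$, $0\le\varepsilon_2\le c\varepsilon_1$ and $|s|\le C_0$. There is a holomorphic map $\Phi_s$ on $\{\|z-\pi\|_\infty\le\rho_0\}$ such that

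$$
\det T_\varepsilon(s,z)=\det T_0(s,\Phi_s(z)),\qquad \|\Phi_s(z)-z\|_\infty\le C\varepsilon_1.\tag{4}
$$

Every $z'$ with $\|z'-\pi\|_\infty\le\rho_0/2$ lies in the range of $\Phi_s$.

The filters act as a rescaling of the gains. The line dynamics act as added resistance, together with a small rotation of the complex power at each bus. That rotation can be absorbed into the line impedances, the bus angles and the loads.

### C. From Real Tolerances to Complex Data

The point $\Phi_s(z)$ is complex when $s$ is, so it need not belong to any tolerance box. The following form of the classical Bernstein–Walsh estimate covers such points, with no dependence on $d$.

**Lemma 3.** Let $\varphi$ be subharmonic along every holomorphic curve in a neighborhood of $\{\|z-\pi\|_\infty\le\rho_0\}$. Suppose that $\varphi\le M$ on this polydisc and $\varphi\le m$ on $\mathcal B_\rho$. Let $0<g\le\log(\rho_0/\rho)$. If every $(z_l-\pi_l)/\rho$ lies in the filled ellipse with foci $\pm1$ and semi-axes $\cosh g$ and $\sinh g$, then

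$$
\varphi(z)\le(1-\vartheta)m+\vartheta M,\qquad \vartheta=\frac{g}{\log(\rho_0/\rho)}.
$$

### D. Stability of the Full Grid

Define

$$
\Omega=\frac{\log(1+\varepsilon_1/\rho)}{\log(1/\rho)}.
$$

**Theorem 1.** Let Assumption 1 hold, and let $0<\rho\le c$, $0<\varepsilon_1\le c$ and $0\le\varepsilon_2\le c\varepsilon_1$. Then

$$
\lambda_\varepsilon(\pi)\le\bar\lambda_0(\rho)+C\Omega,\qquad
\lambda_0(\pi)\le\bar\lambda_\varepsilon(\rho)+C\Omega,\tag{5}
$$

and

$$
\big|\bar\lambda_\varepsilon(\rho)-\bar\lambda_0(\rho)\big|\le C\,\frac{\log\big(1+\sqrt{\varepsilon_1/\rho}\,\big)}{\log(1/\rho)}.\tag{6}
$$

Up to the error in (6), a robust slow margin is therefore both necessary and sufficient for a robust margin of the full grid. A box centered at an unloaded bus contains slightly negative loads. Estimate (6) covers every grid in the box, so it can also be used with a shifted box that contains only passive loads.

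Solving $C\Omega\le\sigma/2$ for $\varepsilon_1$ gives a stability condition.

**Corollary 1.** In the setting of Theorem 1, suppose that $\bar\lambda_0(\rho)\le-\sigma<0$. Then $\lambda_\varepsilon(\pi)\le-\sigma/2$ whenever

$$
\varepsilon_1\le\rho^{1-c\sigma}-\rho.\tag{7}
$$

In particular, $\varepsilon_1\le c\sigma\rho\log(1/\rho)$ suffices.

### E. Stability of the Reduced-order Grid for Most Gains

With static lines, a nominal margin is enough for most gains.

**Theorem 2.** Let Assumption 1 hold, and let $\sigma>0$ and $0<h\le c$. Divide all droop gains by $1+\tau$, where $\tau\in[0,1]$. For every $\tau$ outside a set of measure at most $Ch\log(1/h)/\sigma$, the following holds. If all slow eigenvalues have real part at most $-\sigma$, then the reduced-order model is asymptotically stable for every $\varepsilon_1\in(0,h]$.

### F. A Matching Lower Bound

Fix $\theta_0\in(0,\pi/2)$, where $\pi$ here is the usual constant. Our examples are trees rooted at the feeder, with unit voltages and no loads. Their constants may depend on $\theta_0$.

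Consider a line from a parent $k$ to a child $i$, with $\theta=\delta_i-\delta_k$ and $w=w_e(0)$. With static lines and $v_i=v_k=0$, the active powers entering the line at $i$ and at $k$ vary by $a(x_i-x_k)$ and $b(x_k-x_i)$, where

$$
a=\operatorname{Im}(we^{j\theta}),\qquad b=\operatorname{Im}(we^{-j\theta}).
$$

We call $(a,b)$ the *type* of the line. Every type with $a+b>0$ and $a\ne b$ is realized with $R_e,X_e>0$ by

$$
\theta=\theta_0\operatorname{sign}(a-b),\qquad
w=\frac{|a-b|}{2\sin\theta_0}+j\,\frac{a+b}{2\cos\theta_0}.\tag{8}
$$

The *comb* $\mathcal G_n$ has $N=2n+1$ inverters, arranged as follows.

- Trunk buses $1,\dots,n$ have $k_p=1$ and $k_q=0$. Bus $m$ is joined to its parent $m+1$ by a line of type $(1,9)$. The index $n+1$ denotes the feeder.
- Each trunk bus has a leaf with $k_p=1/54$ and $k_q=0$, attached by a line of type $(54,-9)$.
- Trunk bus $1$ has a second leaf, the *end bus*, with $k_p=1/9$ and $k_q=1/20$. Its line has $w=10+5j$ and $\theta=0$.

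The matrix $E$ equals $-I$ except in the row of the end bus, which has diagonal entry $-5/4$ and one further entry $1/4$. So Assumption 1 holds with $K$ independent of $n$.

**Lemma 4.** The comb has the following properties.

(a) All its nominal slow eigenvalues equal $-1$. There is $c_1\in(0,1]$ such that $\bar\lambda_0(\rho)\le q_0-1$ whenever $q_0\in[1/2,3/2]$ and $\rho(3/q_0)^{2n}\le c_1$.

(b) Put $p=s(1+\varepsilon_1s)$, $q=1+p$ and $\nu=16\varepsilon_1s/(45+20\varepsilon_1s)$. A number $s>0$ is an eigenvalue of the reduced-order model if and only if

$$
q+\nu p=\nu p^2\sum_{m=1}^n(9/q^2)^m.\tag{9}
$$

(c) If $p_0,\varepsilon_1\in(0,1]$ and $\varepsilon_1p_0^3\big(3/(1+p_0)\big)^{2n}\ge25$, then (9) has a positive root $s\ge p_0-\varepsilon_1$.

**Theorem 3.** Let $\varepsilon_2=0$.

(a) Whenever $C\rho\le\varepsilon_1\le c$, some comb satisfies $\lambda_\varepsilon(\pi)\ge\bar\lambda_0(\rho)+\Omega/4$.

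(b) For each $\sigma\in(0,1/2)$ and all sufficiently small $\rho$, some comb satisfies $\bar\lambda_0(\rho)\le-\sigma$ and is unstable for every $\varepsilon_1\in[\rho^{1-2\sigma},1]$.

By (a), the first estimate in (5) and the estimate (6) are optimal up to constants when $\varepsilon_1\ge C\rho$. By (b), the exponent in (7) has the correct form, and no method can extend (7) to $\rho^{1-2\sigma}$. Each instability persists for sufficiently small $\varepsilon_2>0$, by continuity of the zeros of $\det T_\varepsilon$.

### G. Limits of the Composite Lyapunov Bound

We recall the bound of [1, Theorem 1], using Euclidean norms. Let $\tilde A_{zz}$ be the fast matrix of the reduced-order model in the variables $(\Delta\omega,\Delta V)$. Let $\Gamma_0x$ be their quasi-steady state. With $A_{xz}=[\,I\ \ 0\,]$, we have $A^{(s)}=A_{xz}\Gamma_0$. Choose $H_s,H_f\succ0$ such that

$$
\alpha_1=\lambda_{\min}(-A^{(s)T}H_s-H_sA^{(s)})>0,\qquad
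\alpha_2=\lambda_{\min}(-\tilde A_{zz}^TH_f-H_f\tilde A_{zz})>0.
$$

Put $Z=2H_f\Gamma_0A_{xz}$, $\beta_1=2\|H_s\|$, $\beta_2=\|Z\Gamma_0\|$ and $\gamma_1=-\min_{\|y\|=1}y^TZy$. The certified range is

$$
\varepsilon_1<\varepsilon_1^*=\frac{\alpha_1\alpha_2}{\alpha_1\gamma_1+\beta_1\beta_2}.\tag{10}
$$

**Theorem 4.** There are $K,\rho,c,C>0$, depending only on $\theta_0$, such that for every even $N$ some path feeder with $N$ inverters has the following properties.

(a) It satisfies Assumption 1, all its droop gains are positive, and its line angles are at most $\theta_0$.

(b) It has $\bar\lambda_0(\rho)\le-1/4$. Its full model is asymptotically stable for all $0<\varepsilon_1\le c$ and $0<\varepsilon_2\le c\varepsilon_1$.

(c) For every choice of $H_s$ and $H_f$, we have $\varepsilon_1^*\le Ce^{-N/20}$.

The proof also shows that an unstructured complex perturbation of norm at most $e^{-N/20}$ moves an eigenvalue of $A^{(s)}$ onto the imaginary axis.

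## V. Numerical Illustration

### A. Set-up

We take the comb $\mathcal G_5$, which has eleven inverters, with $\tan\theta_0=1/5$. The trunk lines have $R/X=4$, the side lines have $R/X=7$, and the end line has $R/X=2$. The filter time constant is $0.0318$ s and the single voltage droop gain is $0.05$. Both values are those used in [1].

### B. Evaluation

All eleven slow eigenvalues equal $-1$, and $E$ is diagonally dominant. Direct evaluation of (9) gives:

| $s$ | Left side | Right side |
|---|---|---|
| $0$ | $1$ | $0$ |
| $0.4$ | $1.41$ | $1.86$ |
| $0.7$ | $1.72$ | $1.59$ |

The reduced-order model therefore has a real eigenvalue in $(0,0.4)$ and another in $(0.4,0.7)$. For longer combs, Lemma 4(c) with $p_0=1/2$ gives instability whenever $400\cdot2^{-N}\le\varepsilon_1\le1$. So Corollary 1 has no size-independent analogue based on the nominal margin alone. The comb is heavily loaded and finely tuned, and Theorem 2 shows that such tuning is unavoidable for long combs.

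## VI. Conclusions

For linearized droop-controlled grids with bounded local data, a uniformly stable voltage subsystem and sufficiently fast lines, a slow margin that survives real parameter tolerances yields a size-independent separation bound. For a fixed small margin and vanishing tolerance, the best general threshold is $\rho^{1-\Theta(\sigma)}$. No choice of Lyapunov matrices in (10) attains it.

We have not evaluated the constants, so we give no new numerical bound for the 13-bus example of [1]. We also do not know whether (5) and (6) are optimal when $\varepsilon_1$ is much smaller than $\rho$.

## Appendix

We use Vesentini's theorem [12], [15]: the logarithm of the spectral radius of a holomorphic matrix function of one variable is subharmonic. Applied to $e^{A(\zeta)}$, it shows that the largest real part of an eigenvalue of $A(\zeta)$ is subharmonic in $\zeta$.

### Proof of Lemma 1

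We work in the norm of Assumption 1. The $2\times2$ matrix representing $1/w_e(r)$ is normal, with eigenvalues $X_e(R_e/X_e+r\pm\mathrm i)$. For small $\rho_0$, we have $\operatorname{Re}(R_e/X_e)\ge1/(2K^2)$. Also $\operatorname{Re}r\ge-c_0^2$. So, for small $c_0$, the currents can be eliminated, $w_e(r)$ is bounded, and $w_e(r)-w_e(0)=O(|r|)$. Since also $|1+\mu|\ge1/2$, the eigenvalue equations are equivalent to (3).

After the currents are eliminated, the power Jacobians depend on $(r,z)$. They have at most $K+1$ nonzero entries in each row and column. They are therefore bounded, and they differ from their nominal static values by $O(|r|+\rho_0)$. The voltage equations take the form

$$
\big[\mu I-E+O(c_0|\mu|+\rho_0)\big]\Delta V=-K_QQ_\delta(r,z)\,x.
$$

Assumption 1 and $\|E\|\le C$ give $\|(\mu I-E)^{-1}\|\le C/(1+|\mu|)$ for $\operatorname{Re}\mu\ge-1/(2K)$. For small $c_0$ and $\rho_0$, the bracket thus has a bounded inverse. An eigenvector must then have $x\ne0$, and the frequency equations give $|s(1+\mu)|\,\|x\|\le C\|x\|$. This proves $|s|\le C_0$, and hence $\lambda_\varepsilon(z)\le C_0$.

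Now let $2C_0\varepsilon_1\le c_0$. For $\tau\in[0,1]$, the function $\det T_{\tau\varepsilon}(\cdot,z)$ is holomorphic on $|s|\le2C_0$ and has no zero on the boundary. At $\tau=0$ it has $N$ zeros inside. By the argument principle it has zeros inside at $\tau=1$, and they satisfy $|s|\le C_0$. Hence $\lambda_\varepsilon(z)\ge-C_0$. ∎

### Proof of Lemma 2

First take $s$ and $z$ real. Put $\eta_i=\arg M_i$ at buses with $k_{q,i}\ne0$. Put $\eta_i=0$ at all other buses, including the feeder. Define new data $\Phi_s(z)$ by

$$
\frac1{k'_{p,i}}=\operatorname{Re}(e^{-j\eta_i}M_i),\qquad
k'_{q,i}=\frac{k_{q,i}}{1+\mu},\qquad
\delta_i'=\delta_i-\frac{\eta_i}2,
$$

$$
w_e'=\frac1{R_e'-jX_e'}=w_e(r)\,e^{-j(\eta_i+\eta_k)/2}.
$$

If $k_{q,i}=0$, keep $S_i'=S_i$. Otherwise define $S_i'$ by

$$
\frac{jV_i}{k'_{q,i}}+2V_i^2\Big(S_i'+\sum_{e=(i,k)}w_e'\Big)=e^{-j\eta_i}B_i.
$$

At either end of every line,

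$$
w_e'U_i'\bar U_k'=e^{-j\eta_i}w_e(r)U_i\bar U_k.
$$

So, at a bus with $k_{q,i}\neq0$, the expression (3) for the slow model with the new data is $e^{-j\eta_i}F_i$. At any other bus, the single retained row is unchanged. Rotations have determinant one, which gives the identity in (4) for real arguments.

Each coordinate of $\Phi_s(z)-z$ is one of finitely many analytic expressions in $(\mu,r,\varepsilon_2)$ and a bounded number of local data. It vanishes at $\mu=r=\varepsilon_2=0$. The nominal local data range over a compact set determined by $K$, with angles taken modulo a full turn. These expressions therefore extend holomorphically to a neighborhood of uniform size, where they are $O(|\mu|+|r|+\varepsilon_2)=O(\varepsilon_1)$. The identity extends by analytic continuation.

Finally, let $\|z'-\pi\|_\infty\le\rho_0/2$ and $C\varepsilon_1\le\rho_0/2$. The map $z\mapsto z'-(\Phi_s(z)-z)$ sends the closed polydisc of radius $C\varepsilon_1$ about $z'$ into itself. Brouwer's theorem gives a fixed point, at which $\Phi_s(z)=z'$. ∎

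### Proof of Lemma 3

Write $(z_l-\pi_l)/\rho=a_l\cosh g+\mathrm ib_l\sinh g$, with $a_l,b_l$ real and $a_l^2+b_l^2\le1$. Define

$$
f_l(\zeta)=\pi_l+\frac\rho2\Big((a_l+\mathrm ib_l)\zeta+\frac{a_l-\mathrm ib_l}{\zeta}\Big).
$$

Then $f(e^g)=z$, and $f$ maps the unit circle into $\mathcal B_\rho$. Moreover, $\|f(\zeta)-\pi\|_\infty\le\rho|\zeta|$ for $|\zeta|\ge1$.

Thus $\varphi\circ f$ is subharmonic on the annulus $1\le|\zeta|\le\rho_0/\rho$. On both boundary circles it is at most the harmonic function $m+(M-m)\log|\zeta|/\log(\rho_0/\rho)$. The maximum principle, applied at $\zeta=e^g$, gives the claim. ∎

### Proof of Theorem 1

Take $\rho\le\min\{\rho_0/2,\rho_0^2\}$, so that $\log(\rho_0/\rho)\ge\frac12\log(1/\rho)$. Let $y\in\mathcal B_\rho$, and let $h=C\varepsilon_1$ be the bound in (4).

By Lemma 1, a rightmost eigenvalue $s$ of the $\varepsilon$-model at $y$ has $|s|\le C_0$. By (4), it is a slow eigenvalue at $z=\Phi_s(y)$. Hence

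$$
\lambda_\varepsilon(y)\le\lambda_0(z)\quad\text{for some }z\in\mathbb C^d\text{ with }\|z-y\|_\infty\le h.\tag{11}
$$

Conversely, let $s$ be a rightmost slow eigenvalue at $y$, and choose $z$ with $\Phi_s(z)=y$. Then $s$ is an eigenvalue of the $\varepsilon$-model at $z$. So (11) also holds with $\lambda_\varepsilon$ and $\lambda_0$ exchanged.

Both state matrices are holomorphic in the data. Thus $\lambda_0$ and $\lambda_\varepsilon$ are subharmonic along holomorphic curves, and both take values in $[-C_0,C_0]$. If $z$ satisfies the ellipse condition with parameter $g$, Lemma 3 and (11) give

$$
\lambda_\varepsilon(y)\le\bar\lambda_0(\rho)+\frac{4C_0\,g}{\log(1/\rho)},\tag{12}
$$

and likewise with the two models exchanged. When $g>\log(\rho_0/\rho)$, the last term exceeds $2C_0$ and (12) is immediate.

For $y=\pi$, we may take $g=\operatorname{arsinh}(h/\rho)\le\log(1+2h/\rho)$.

For general $y\in\mathcal B_\rho$, the distances from $(z_l-\pi_l)/\rho$ to $\pm1$ sum to at most $2+2h/\rho$. We may then take $g=\operatorname{arcosh}(1+h/\rho)\le2\log\big(1+\sqrt{2h/\rho}\,\big)$.

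Since $\log(1+Cx)\le C\log(1+x)$ for $C\ge1$ and $x\ge0$, the first choice gives (5). The second gives (6) after maximizing over $y$. ∎

### Proof of Theorem 2

The slow matrix with the rescaled gains is

$$
A(\tau)=-\frac{K_P}{1+\tau}\big(P_\delta+P_V(E-\tau I)^{-1}K_QQ_\delta\big).
$$

It is holomorphic and bounded by $C$ for $\operatorname{Re}\tau>-1/(2K)$. The largest real part $\varphi(\tau)$ of its eigenvalues is therefore subharmonic there, with $|\varphi|\le C$.

On a fixed rectangle around $[0,1]$, the Riesz decomposition [15] gives

$$
\varphi(\tau)=\psi(\tau)+\int\log|\tau-\zeta|\,dm(\zeta),
$$

where $\psi$ is harmonic and $m$ is a positive measure on the rectangle. Testing $\Delta\varphi$ against a fixed cutoff function bounds the mass of $m$ by $C$. Then $\psi$ is bounded in $L^1$, so its gradient is bounded by $C$ near $[0,1]$.

Suppose that the conclusion fails at $\tau$. Then $\varphi(\tau)\le-\sigma$, and for some $\varepsilon_1\le h$ the reduced-order model has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. This $s$ is an eigenvalue of $A(\tau')$, where $1+\tau'=(1+\tau)(1+\varepsilon_1s)$. As $\operatorname{Re}\tau'\ge0$, we get $|s|\le C$ and $|\tau'-\tau|\le Ch$. Therefore

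$$
\sigma\le\varphi(\tau')-\varphi(\tau)\le Ch+\int\log\Big(1+\frac{Ch}{|\tau-\zeta|}\Big)dm(\zeta).
$$

Since $|\tau-\zeta|\ge|\tau-\operatorname{Re}\zeta|$, the right side has integral at most $Ch\log(1/h)$ over $\tau\in[0,1]$. Markov's inequality completes the proof. ∎

### Proof of Lemma 4

*Part (b).* A leaf with gain $k_p$ on a line of type $(a,b)$ draws from its parent an active power equal to $bp/(p+k_pa)$ times the parent's angle deviation. For the side leaves, this factor is $-9p/q$.

At the end bus, let $\xi$ be the deviation of the angle across its line. Then $\Delta P=10v+5\xi$ and $\Delta Q=5v-10\xi$, and the powers at the other end are the negatives of these. The voltage equation gives $v=10\xi/(25+20\mu)$. The line therefore acts as one of type $(a,a)$ with

$$
a=5+\frac{100}{25+20\mu}=\frac9{1+\nu}.
$$

The factor of the end bus is thus $9p/(q+\nu p)$.

Let $f_m$ be the active power deviation from trunk bus $m$ into the lines to its children. Then

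$$
f_1=-\frac{9\nu p^2}{q(q+\nu p)}\,x_1,\qquad x_{m+1}=qx_m+f_m,
$$

$$
f_{m+1}=9(x_{m+1}-x_m)-\frac{9p}{q}x_{m+1}=\frac9q f_m.
$$

Solving these recursions gives

$$
x_{n+1}=q^nx_1\Big[1-\frac{\nu p^2}{q+\nu p}\sum_{m=1}^n(9/q^2)^m\Big].
$$

A nonzero mode has $x_1\ne0$, and the feeder imposes $x_{n+1}=0$. This is (9).

*Part (c).* Let $s_0>0$ solve $s_0(1+\varepsilon_1s_0)=p_0$. Then $p_0/2\le s_0\le1$ and $s_0\ge p_0-\varepsilon_1$. At $s_0$ we have $8\varepsilon_1p_0/65\le\nu<1$. So the left side of (9) is less than $3$, while the right side is at least $200/65>3$. As $s\to\infty$, the left side diverges and the right side stays bounded. Hence there is a root above $s_0$.

*Part (a).* In the nominal slow model, $\nu=0$ and $p=s$. The computation above gives $x_{n+1}=q^nx_1$ for $q\ne0$. So $-1$ is the only eigenvalue.

Now take a grid in $\mathcal B_\rho$ and a complex $s$ with $|q|\ge q_0$. All gains and line types change by $O(\rho)$. This includes the effective type of the end line after $v$ is eliminated. Each leaf factor therefore changes by $O(\rho)$, uniformly for $|q|\ge1/2$.

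Eliminate the buses starting from the far end, and write $f_m=e_mx_m$. As long as $|e_m|\le1/4$, the pivot at trunk bus $m$ is $(q+e_m)(1+O(\rho))\ne0$, and

$$
e_{m+1}=\frac{9e_m}{q(q+e_m)}+O(\rho).
$$

With $\Lambda=9/q_0^2\in[4,36]$, this yields

$$
|e_1|\le C_1\rho,\qquad |e_{m+1}|\le\Lambda|e_m|(1+4|e_m|)+C_1\rho.
$$

Suppose that $C_1\rho\Lambda^n\le1/12$. We claim that $|e_m|\le2C_1\rho\Lambda^{m-1}$ for all $m\le n$. If this holds up to $m$, then $\sum_{l\le m}4|e_l|\le1/4$. Iterating the recursion gives

$$
|e_{m+1}|\le e^{1/4}C_1\rho\Lambda^m\sum_{l\ge0}\Lambda^{-l}<2C_1\rho\Lambda^m,
$$

which proves the claim. All pivots are therefore nonzero. Every slow eigenvalue thus satisfies $|s+1|<q_0$. ∎

### Proof of Theorem 3

*Part (a).* Let $n$ be the largest integer with $\rho4^n\le c_1$. Then $n\le\log(1/\rho)$ and $4^n\ge c_1/(4\rho)$. Lemma 4(a) gives $\bar\lambda_0(\rho)\le1/2$.

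Since $\Omega\le1$, the number $p_0=\frac32e^{\Omega/4}-1$ lies in $[1/2,1]$. When $\varepsilon_1/\rho$ is large enough,

$$
\varepsilon_1p_0^3\Big(\frac3{1+p_0}\Big)^{2n}
\ge\frac{\varepsilon_14^ne^{-n\Omega/2}}8
\ge\frac{c_1\,\varepsilon_1/\rho}{32\sqrt{1+\varepsilon_1/\rho}}\ge25.
$$

Lemma 4(c) then gives $\lambda_\varepsilon(\pi)\ge\frac12+\frac38\Omega-\varepsilon_1$.

It remains to absorb the last term. With $\ell=\log(\varepsilon_1/\rho)\ge1$ and $\varepsilon_1\le1/100$,

$$
\Omega\ge\frac{\ell}{\ell+\log(1/\varepsilon_1)}\ge\frac1{1+\log(1/\varepsilon_1)}\ge8\varepsilon_1.
$$

Hence $\lambda_\varepsilon(\pi)\ge1/2+\Omega/4$.

*Part (b).* Let $n$ be the largest integer with $\rho\big(3/(1-\sigma)\big)^{2n}\le c_1$. Lemma 4(a) gives $\bar\lambda_0(\rho)\le-\sigma$. Moreover,

$$
\Big(\frac3{1+\sigma}\Big)^{2n}\ge\Big(\frac{c_1}{36\rho}\Big)^{\beta},\qquad
\beta=1-\frac{\log\frac{1+\sigma}{1-\sigma}}{\log\frac3{1-\sigma}}.
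$$

By convexity, $\log\frac{1+\sigma}{1-\sigma}\le2\sigma\log3$ on $[0,1/2]$, so $\beta>1-2\sigma$. For small $\rho$, Lemma 4(c) with $p_0=\sigma$ therefore applies to every $\varepsilon_1\in[\rho^{1-2\sigma},1]$. ∎

### Proof of Theorem 4

*Construction.* Let $N=2n$, and number the buses along a path starting from the feeder. Using (8), attach each odd bus to its parent by a line of type $(1,0)$ and give it $k_p=1$. Attach each even bus by a line of type $(2,-1)$ and give it $k_p=1/2$. Give every bus the voltage droop gain $\kappa$, to be chosen below.

At $\kappa=0$, the slow equations are

$$
\dot x_{2m-1}=x_{2m-2}-x_{2m},\qquad \dot x_{2m}=x_{2m-1}-x_{2m}.
$$

The slow matrix is block lower triangular. Its diagonal blocks are identical, with characteristic polynomial $s^2+s+1$. The $(N,1)$ entry of its resolvent is $(s^2+s+1)^{-n}$. At $s_0=\mathrm i/\sqrt2$, this entry has modulus $(4/3)^{n/2}$.

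*Robust margin.* Let $W=\operatorname{diag}(\chi^{\lceil i/2\rceil})$ with $0<\chi<1$. Perturb the other data by at most $\rho$, and allow complex voltage gains with $|k_{q,i}|\le\kappa_0\le c\chi$. All four Jacobians are tridiagonal. By (2), $WA^{(s)}W^{-1}$ differs from the block diagonal part above by

$$
O\big(\chi+\rho/\chi+\kappa_0/\chi^2\big),
$$

with constants depending only on $\theta_0$. The diagonal block is diagonalizable, and its eigenvalues have real part $-1/2$. Choose $\chi$ small, and then $\rho$ and $\kappa_0$ small. A Neumann series shows that all eigenvalues have real part at most $-1/4$, and that $\|W(s_0I-A^{(s)})^{-1}W^{-1}\|\le C$.

*Choice of $\kappa$.* Let $G(\kappa)$ be the $(N,1)$ entry of $(s_0I-A^{(s)})^{-1}$, with the other data nominal. It is holomorphic for $|\kappa|\le\kappa_0$, and $|G|\le C\chi^{-n}$. So $\varphi=n^{-1}\log|G|$ is subharmonic and is bounded above by some $M$ independent of $n$. Also $\varphi(0)=\frac12\log\frac43>0.14$.

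Apply Lemma 3 in one variable at the point $0$, with center $2\kappa_1$, tolerance $\kappa_1$, outer radius $\kappa_0/2$ and $\cosh g=2$. Choose $\kappa_1>0$, independently of $n$, so small that $\vartheta<1$ and $\vartheta M\le0.04$. Then $\varphi(\kappa)\ge1/10$ for some $\kappa\in[\kappa_1,3\kappa_1]$. With this gain,

$$
\|(s_0I-A^{(s)})^{-1}\|\ge e^{N/20}.\tag{13}
$$

For small $\kappa_0$, the matrix $E$ is diagonally dominant with margin $1/2$. So (a) holds with $K$ independent of $N$. After reducing $\rho$, the robust margin and Corollary 1 give (b).

*The Lyapunov bound.* The matrix $A_{xz}$ has a nontrivial kernel, so $\gamma_1\ge0$. Hence $\varepsilon_1^*\le(\alpha_1/\beta_1)(\alpha_2/\beta_2)$.

For every complex unit vector $x$,

$$
\alpha_1\le2\operatorname{Re}\,x^*H_s(s_0I-A^{(s)})x\le\beta_1\|(s_0I-A^{(s)})x\|.
$$

By (13), $\alpha_1/\beta_1\le e^{-N/20}$.

Testing the definition of $\alpha_2$ on an eigenvector of $H_f$ for its least eigenvalue gives $\alpha_2\le2\lambda_{\min}(H_f)\|\tilde A_{zz}\|$. Finally,

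$$
\beta_2=2\|H_f\Gamma_0A^{(s)}\|\ge2\lambda_{\min}(H_f)\,\|(A^{(s)})^2\|\ge\lambda_{\min}(H_f)/8,
$$

because $A_{xz}\Gamma_0=A^{(s)}$ and every slow eigenvalue has modulus at least $1/4$. Thus $\alpha_2/\beta_2\le16\|\tilde A_{zz}\|\le C$, which proves (c). ∎
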